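# Bias directions in high-dimensional extremes: limit laws and the range of consistency of information criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extremal directions are often estimated by projecting the largest observations onto the simplex and applying an information criterion to the resulting counts. In growing dimension, the known consistency results assume the asymptotic behavior of these counts. We derive this behavior for a regularly varying signal accompanied by many noise coordinates with arbitrary mutual dependence. The frequencies of the extremal directions are shrunk by an explicit factor, which has a phase transition like that of spiked random matrices. The bias directions are excursion sets of the noise, and we determine their intensities simultaneously. Consistency is then decided by the norms of one explicit vector: its $\ell^3$-norm for the AIC and MSEIC, its $\ell^4$-norm for the QAIC, and its norms of high order for the Bayesian criteria. For standard i.i.d. noise and tail index $\alpha$, all five criteria break down when the number of extremes passes $n^{1/(1+\alpha)}$, up to slowly varying factors. We also give a data-driven number of extremes for which all five are consistent.

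## 1. Introduction

A basic question about the extremes of a random vector is which groups of components can be large together. There are exponentially many candidate groups and only a few extreme observations. Methods for this problem include those of Goix, Sabourin and Clémençon (2017) and Simpson, Wadsworth and Tawn (2020). We study the method of Meyer and Wintenberger (2021, 2024), which is based on sparse regular variation.

Let $\|\cdot\|$ be the $L_1$-norm, and let $Y\in\mathbb R_+^{d_0}$ be regularly varying with index $\alpha>0$. Thus, given $\|Y\|>t$, the pair $(\|Y\|/t,Y/\|Y\|)$ converges in distribution to $(R,\Theta)$, where $R$ is Pareto$(\alpha)$ and independent of $\Theta$. For $\|x\|>t$, let $\operatorname{dir}(x,t)$ be the support of the Euclidean projection of $x/t$ onto the unit simplex. By Meyer and Wintenberger (2021, Proposition 2), for every $\beta$,

$$
\mathbb P(\operatorname{dir}(Y,t)=\beta\mid \|Y\|>t)\longrightarrow p(\beta):=\mathbb P(\operatorname{dir}(R\Theta,1)=\beta),\qquad t\to\infty. \tag{1.1}
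$$

The elements of $\mathcal S=\{\beta:p(\beta)>0\}$ are the *extremal directions*, and $s^*=|\mathcal S|$.

For i.i.d. observations $X_1,\dots,X_n$, let $\hat t_n$ be the $(k_n+1)$-th largest norm, where $k_n\to\infty$ and $k_n/n\to0$. Put

$$
T_n(\beta)=\big|\{i:\|X_i\|>\hat t_n,\ \operatorname{dir}(X_i,\hat t_n)=\beta\}\big|,
$$

and let $T_1\ge\dots\ge T_{\hat s_n}$ be the nonzero counts. Observed directions outside $\mathcal S$ are *bias directions*. To remove them, Meyer and Wintenberger (2024) proposed an AIC, and Butsch and Fasen-Hartmann (2024) added the BICU, BICL, QAIC and MSEIC. Both papers keep the dimension fixed.

The closest work to ours is Butsch and Fasen-Hartmann (2026), where the dimension grows. They prove that the BICU and BICL are consistent, and give conditions for the other criteria, under their Assumption T. Apart from a labeling convention and a bound on the number of candidate models, it requires the following limits in probability:

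- **(T1)** $\hat s_n\to\infty$ and $\hat s_n/k_n\to c\in[0,1)$;
- **(T2)** $T_n(\beta)/k_n\to p_\beta\in(0,1)$ for $\beta\in\mathcal S$;
- **(T3)** $\hat s_n^{-1}\sum_{j>s^*}T_j\to\mu\ge1$;
- **(T4)** $T_{s^*+1}\to q\mu$ for some $q\ge1$.

These conditions imitate the behavior of empirical eigenvalues in spiked covariance models (Bai, Choi and Fujikoshi, 2018; Butsch and Fasen-Hartmann, 2025). For eigenvalues, that behavior follows from random matrix theory. For direction counts it has, to our knowledge, only been examined by simulation. It has therefore remained open for which distributions, dimensions and thresholds the criteria work. We answer this question in the following model.

**Model SN (signal and noise).** The observations are distributed as $X=(Y,N)$. The signal $Y$ is as above, $s^*\ge2$, and $\bar F(t)=\mathbb P(\|Y\|>t)$ is continuous. The noise $N=N^{(n)}\in\mathbb R_+^d$, with $d=d_n\to\infty$, is independent of $Y$. The index sets of $Y$ and $N$ are denoted by $I$ and $J$.

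The noise coordinates may be dependent and may have different distributions. If their tails are $o(\bar F)$, this is an instance of Model M of Butsch and Fasen-Hartmann (2026). Define

$$
b(y)=\inf\{t:\bar F(t)\le 1/y\},\qquad b_n=b(n/k_n),\qquad \kappa_n=k_n/b_n .
$$

The central object of the paper is the vector $L=(L_A)_{\emptyset\ne A\subseteq J}$ of *excursion weights*

$$
L_A=|A|\int_0^\infty \mathbb P(\mathcal E_u=A)\,du,\qquad \mathcal E_u=\{j\in J:N_j>u\}. \tag{1.2}
$$

Note that $\|L\|_1=\mathbb E\|N\|$. Under the assumptions of Section 2 we prove the following.

1. The frequency $T_n(\beta)/k_n$ converges to $\tau^{-\alpha}p(\beta)$, where $\tau$ is determined by a Stieltjes-type transform of the noise (Theorem 3.1).
2. Simultaneously for all $2^d-1$ sets $A$, the expected number of extremes whose direction meets $J$ in $A$ is of order $\kappa_nL_A$ (Theorem 3.3).
3. Conditions (T1)–(T4) hold if and only if $\kappa_n\|L\|_q\to\infty$ and $\kappa_n\|L\|_{q+1}\to0$ for an integer $q$ (Theorem 3.5).
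4. The AIC and MSEIC are consistent if and only if $\kappa_n\|L\|_3\to0$, and the QAIC if and only if $\kappa_n\|L\|_4\to0$. The Bayesian criteria also have a breakdown point (Theorem 4.1).
5. A stopping rule for $k_n$ makes all five criteria consistent (Theorem 4.3).

### Example

Let $Y$ have independent Pareto$(\alpha)$ components with $\alpha>1$. Let the noise coordinates be independent standard exponential variables, with $d\ge n^\delta$ for some $\delta>0$. If $d\,(k_n/(d_0n))^{1/\alpha}\to\gamma<\infty$, then

$$
T_n(\beta)/k_n\xrightarrow{\mathbb P}(1+\gamma)^{-\alpha}p(\beta),\qquad\beta\subseteq I.
$$

Moreover, (T1)–(T4) hold if and only if

$$
(n/d^\alpha)^{1/(1+\alpha)}\ll k_n\ll n^{1/(1+\alpha)}.
$$

At the upper end of this window, the direction containing all coordinates appears a Poisson number of times. Shortly beyond it, even the Bayesian criteria select this direction.

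### Structure of the paper

Section 2 contains the assumptions. Section 3 gives the limit theory for the counts, and Section 4 treats the information criteria and the choice of $k_n$. Section 5 evaluates the conditions for several kinds of noise, and Section 6 concludes. The proofs are in the appendix.

### Notation

We write $\|\cdot\|_r$ for the $\ell^r$-norm and $x_n\ll y_n$ for $x_n=o(y_n)$. An event holds *with high probability* (w.h.p.) if its probability tends to one. The letters $C$ and $c'$ denote positive constants that may change from line to line. We put

$$
g_u(x)=\sum_j(x_j-u)_+,\qquad h(t)=\frac{\alpha\bar F(t)}t,\qquad \ell_n=\frac{\log k_n}{\log\log k_n}.
$$

## 2. Preliminaries

The projection is a soft-thresholding operation (Duchi et al., 2008). For $\|x\|>t$, let $\lambda(x,t)>0$ be the solution of $g_\lambda(x)=t$. Then

$$
\operatorname{dir}(x,t)=\{j:x_j>\lambda(x,t)\}=\{j:g_{x_j}(x)<t\}. \tag{2.1}
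$$

Model SN is assumed throughout. The first assumption says that no single noise coordinate is extreme, although their sum may be.

**Assumption N.**

- **(N1)** $\|N\|_\infty/b_n\to0$ in probability, and $\|N\|/b_n\to W$ in distribution.
- **(N2)** There is an $\omega\in[0,\infty)$ such that $(n/k_n)\mathbb P(\|N\|>xb_n)$ tends to $0$ for $x>\omega$ and to $\infty$ for $0<x<\omega$.

We call $\omega$ the *edge* of the noise. Since $W\le\omega$ almost surely, we can define

$$
G(z)=\mathbb E[(z-W)^{-\alpha}]\in(0,\infty],\quad z\ge\omega,\qquad\quad
\tau=\begin{cases}G^{-1}(1),&G(\omega)>1,\\ \omega,&G(\omega)\le1.\end{cases} \tag{2.2}
$$

From $G(z)\ge z^{-\alpha}$ we get $\tau\ge1$. Results on individual bias directions need more regularity.

**Assumption R.** Assumption N holds, and in addition:

- **(R1)** There are $t_0,\varepsilon_0>0$ such that, for each $u\ge0$, the law of $g_u(Y)$ has a density $f_u$ on $(t_0\vee (u/\varepsilon_0),\infty)$. Moreover, $f_u(t)/h(t)\to1$ as $t\to\infty$ and $u/t\to0$.
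- **(R2)** $n\mathbb P(\|N\|_\infty>\varepsilon b_n)\to0$ for every $\varepsilon>0$.
- **(R3)** $n\mathbb E[\|N\|;\ \|N\|>wb_n]=o(b_n)$ for some $w\in(0,\tau)$.

Two further conditions are imposed only where stated. Let

$$
\eta_n=\sup_{t\ge b_n/2}\frac{\mathbb P(\|X\|>t,\ \operatorname{dir}(X,t)\subseteq I,\ \operatorname{dir}(X,t)\notin\mathcal S)}{\bar F(t)}.
$$

- **(S)** $k_n\eta_n\to0$.
- **(D)** $\kappa_n\|L\|_1\to\infty$ and $\sum_AL_A\min(1,\kappa_nL_A)=o(\|L\|_1)$.

**Remark 2.1.**

(a) For $u=0$, (R1) is the von Mises condition for $\|Y\|$. Condition (R3) is a quantitative form of $\tau>\omega$.

(b) Condition (S) is a second-order condition on the signal. Indeed, $\eta_n\le\sup_{t\ge b_n/2}\epsilon(t)$, where $\epsilon(t)=\mathbb P(\operatorname{dir}(Y,t)\notin\mathcal S\mid\|Y\|>t)$; see (A.2).

(c) Condition (D) describes the high-dimensional regime, in which the noise creates many directions and most are seen once. It holds if $\kappa_n\|L\|_1\to\infty$ and $\kappa_n\|L\|_\infty\to0$. For the i.i.d. noise of Theorem 5.1(b)–(e), it reduces to $\kappa_nd\to\infty$.

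**Proposition 2.2.** *Let $Y=\sum_{l=1}^KZ_l\theta_l$, where the $Z_l>0$ have densities, the $\theta_l$ are random points of the simplex, and all these variables are independent. Suppose that each density is either asymptotic to a positive multiple of $z^{-\alpha-1}$ or $O(z^{-\alpha-2})$, and that at least one is of the first kind. Then (R1) holds, and*

$$
\epsilon(t)=O\big(\mathbb E\min(1,\|Y\|/t)\big).
$$

*If $K=1$, then $\epsilon(t)=0$.*

These factor models realize every spectral measure. They include the asymptotically dependent model simulated by Butsch and Fasen-Hartmann (2026, Section 4.2).

## 3. Asymptotic behavior of the direction counts

### 3.1. Extremal directions

**Theorem 3.1.** *Suppose Assumption N holds.*

*(a) We have $\hat t_n/b_n\xrightarrow{\mathbb P}\tau$, and $T_n(\beta)/k_n\xrightarrow{\mathbb P}\tau^{-\alpha}p(\beta)$ for every $\beta\subseteq I$.*

*(b) Among the $k_n$ largest observations, the proportion with $\|Y_i\|>\varepsilon b_n$ converges in probability. As $\varepsilon\downarrow0$, its limit tends to $\min(1,G(\omega))$.*

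*If, instead of Assumption N, $(n/k_n)\mathbb P(\|N\|>xb_n)\to\infty$ for every $x>0$, then $T_n(\beta)/k_n\xrightarrow{\mathbb P}0$ for every $\beta\subseteq I$.*

**Remark 3.2.**

(a) There are two phases. If $G(\omega)>1$, the threshold separates from the edge, and nearly all selected observations have an extreme signal. If $G(\omega)<1$, the threshold sticks to the edge, and a proportion $1-G(\omega)$ of them has none.

(b) For $\alpha=1$, $G$ is the Cauchy transform of $W$. Then (2.2) is the formula of Benaych-Georges and Nadakuditi (2011, Theorem 2.1) for the largest eigenvalue after a rank-one perturbation of size one. Their formula generalizes the transition of Baik, Ben Arous and Péché (2005).

(c) The factor $\tau^{-\alpha}$ does not depend on $\beta$. Once $\mathcal S$ is identified, renormalizing the counts on $\mathcal S$ removes the bias.

### 3.2. Bias directions

For nonempty $A\subseteq J$, let

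$$
\bar m_A=\mathbb E\Big[\sum_{\beta:\,\beta\cap J=A}T_n(\beta)\ \Big|\ \hat t_n\Big]
$$

and

$$
\Lambda_A=\alpha\kappa_n|A|\int_0^\infty\mathbb E\Big[\big(\tau-g_u(N)/b_n\big)^{-\alpha-1};\ \mathcal E_u=A,\ \|N\|\le wb_n\Big]du .
$$

**Theorem 3.3.** *Suppose Assumption R holds. There are $\delta_n\to0$ and constants $c_1,c_2>0$ such that, w.h.p. and simultaneously for all nonempty $A\subseteq J$,*

$$
(1-\delta_n)\Lambda_A-r_A\le \bar m_A\le(1+\delta_n)\Big(1+\frac{d_0}{|A|}\Big)\Lambda_A+r_A, \tag{3.1}
$$

$$
c_1\kappa_nL_A-r_A\le\bar m_A\le c_2\kappa_nL_A+r_A, \tag{3.2}
$$

*where $r_A\ge0$ and $\sum_Ar_A\le\delta_n$. One may take $c_1=\alpha\tau^{-\alpha-1}/2$.*

**Remark 3.4.**

(a) The additive errors, summed over all $A$, tend to zero without normalization by $k_n$. This accuracy is needed because the criteria react to a single direction that is seen three or four times.

(b) Equivalently, $L_A=|A|\,\mathbb E(\min_{j\in A}N_j-\max_{j\in J\setminus A}N_j)_+$, with $\max\emptyset=0$. This is the expression for $p(A)$ in Meyer and Wintenberger (2021, Proposition 2), with $\alpha=1$ and $N$ in place of $\Theta$. Thus light-tailed noise produces directions as if it were the angular part of a vector with tail index one.

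### 3.3. Characterization of Assumption T

**Theorem 3.5.** *Suppose Assumption R and (S) hold. Then (T1)–(T4) hold if and only if there is an integer $q\ge1$ with*

$$
\kappa_n\|L\|_q\to\infty\qquad\text{and}\qquad\kappa_n\|L\|_{q+1}\to0. \tag{3.3}
$$

*In that case $q$ is the constant in (T4), and*

$$
\mu=1,\qquad c=1-\tau^{-\alpha},\qquad p_\beta=\tau^{-\alpha}p(\beta).
$$

## 4. Information criteria

Let $\mu_s=(\hat s_n-s)^{-1}\sum_{j>s}T_j$ and $\mathrm{LL}(s)=\sum_{j\le s}T_j\log T_j+(\hat s_n-s)\mu_s\log\mu_s$. Up to terms that do not depend on $s$, the criteria of Butsch and Fasen-Hartmann (2026) are

$$
\begin{aligned}
\mathrm{AIC}(s)&=-\mathrm{LL}(s)+s,\\
\mathrm{BICU}(s)&=-2\mathrm{LL}(s)+2s\log k_n+s\log\frac{\hat s_n}{2\pi(\hat s_n-s)},\\
\mathrm{BICL}(s)&=-2\mathrm{LL}(s)+s\log k_n+s\log\frac{k_n}{2\pi T_1},\\
\mathrm{QAIC}(s)&=\sum_{j\le s}\log T_j+(\hat s_n-s)\log\mu_s+s,\\
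\mathrm{MSEIC}(s)&=\mu_s^{-1}\sum_{j>s}(T_j-\mu_s)^2+2s.
\end{aligned}
$$

We minimize over $1\le s<\hat s_n$ and call a criterion *consistent* if its minimizer equals $s^*$ w.h.p.

### 4.1. Consistency

**Theorem 4.1.** *Suppose Assumption R, (S) and (D) hold. Then w.h.p. no criterion underestimates $s^*$, and the following statements hold.*

*(a) Each of the AIC and the MSEIC is consistent if and only if $\kappa_n\|L\|_3\to0$.*

*(b) The QAIC is consistent if and only if $\kappa_n\|L\|_4\to0$.*

*(c) The BICU and BICL are consistent if $\kappa_n\|L\|_r=o(\ell_n)$ for some $r\in\mathbb N$. They overestimate $s^*$ w.h.p. if $\kappa_n\|L\|_\infty/\ell_n\to\infty$.*

*If the quantity in (a) or (b) tends to infinity, the corresponding criteria overestimate $s^*$ w.h.p. Condition (S) is used only for the sufficiency of the conditions for consistency.*

**Remark 4.2.**

(a) In the consistent cases, the selected directions are w.h.p. exactly those in $\mathcal S$. The theorem remains true if the minimum is restricted to $s<q_n$, for any $q_n>s^*+1$.

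(b) Under (S), all five criteria are consistent when $\|L\|_1^{-1}\ll\kappa_n\ll\|L\|_3^{-1}$. Since $\|L\|_\infty^3\le\|L\|_3^3\le\|L\|_\infty^2\|L\|_1$, this window is nonempty exactly when $\|L\|_\infty=o(\|L\|_1)$. In words, no single excursion set may carry a fixed share of the total weight.

### 4.2. Choice of the number of extremes

The window depends on the unknown laws of $Y$ and $N$, but its lower end can be observed: it is where bias directions begin to appear. Let $\hat s_n(k)$ be the number of observed directions when $k$ extremes are used. For a sequence $a_n\to\infty$, define

$$
\hat k_n=\min\{k\in\{1,2,4,8,\dots\}:\ k<n,\ \hat s_n(k)\ge a_n\},
$$

with $\hat k_n=1$ if the set is empty.

**Theorem 4.3.** *Suppose $a_n\|L\|_3=o(\|L\|_1)$. Suppose also that some sequence $k_n$ satisfies Assumption R, (S) and $\kappa_n\|L\|_1/a_n\to\infty$. Then each of the five criteria, computed from $\hat k_n$ extremes, selects exactly $\mathcal S$ w.h.p.*

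The sequence $k_n$ only has to exist. It is not used by the procedure.

## 5. Examples

### 5.1. Independent noise

Let the noise coordinates be i.i.d. copies of $\xi\ge0$, where $\mathbb E\xi>0$ and all moments are finite. Put $\nu=1$ for the BICU and $\nu=1/2$ for the BICL.

**Theorem 5.1.** *Suppose $d\,\mathbb E\xi/b_n\to\gamma\in[0,\infty]$.*

*(a) For $\beta\subseteq I$, we have $T_n(\beta)/k_n\xrightarrow{\mathbb P}(1+\gamma)^{-\alpha}p(\beta)$. If $d/b(n)\to\infty$, then w.h.p. no extremal direction is observed for any number of extremes.*

*For the remaining parts, assume (R1), $\gamma<\infty$, $d\ge n^\delta$ for some $\delta>0$, and $\mathbb P(\xi\le u)/u\to f\in(0,\infty)$ as $u\downarrow0$.*

*(b) Conditions (T1)–(T4) imply $1/d\ll\kappa_n\ll1$. Under (S) the converse holds, with $q=\mu=1$ and $c=1-(1+\gamma)^{-\alpha}$.*

*(c) Let $\kappa_nd\to\infty$. Consistency of the AIC, QAIC or MSEIC implies $\kappa_n\to0$. Under (S), $\kappa_n\to0$ implies consistency of all five criteria.*

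*(d) Let the components of $Y$ be bounded below by a positive constant. If $\kappa_n\to\kappa<\infty$, then*

$$
T_n(I\cup J)\xrightarrow{\mathcal D}\mathrm{Poisson}(\alpha\kappa/f).
$$

*If (S) holds and $1/d\ll\kappa_n\le d^{1-\varepsilon}$ for some $\varepsilon>0$, then each Bayesian criterion w.h.p. returns*

$$
s^*\ \text{ if }\ \limsup\frac{\alpha\kappa_n}{f\ell_n}<\nu,\qquad\quad s^*+1\ \text{ if }\ \liminf\frac{\alpha\kappa_n}{f\ell_n}>\nu .
$$

*(e) Let $\kappa_n=d^{a+o(1)}$, where $a>0$ is not an integer. Then w.h.p. each Bayesian criterion exceeds $s^*$ by a number between $c'd^{\lfloor a\rfloor}$ and $Cd^{\lfloor a\rfloor}$.*

**Corollary 5.2.** *Let $Y$ be as in Proposition 2.2 with $\alpha\ge1$, let $\mathbb P(\xi\le u)/u\to f\in(0,\infty)$, and let $d=n^{\delta+o(1)}$. If $0<\delta<1/\alpha$, all five criteria recover $\mathcal S$ w.h.p. when $\hat k_n$ is used with $a_n=\log n$. If $\delta>1/\alpha$, no choice of the number of extremes does so.*

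**Remark 5.3.** These results bear on several points in Butsch and Fasen-Hartmann (2026).

(a) Their introductory example conjectures that $T_n(\beta)/k_n$ is inconsistent for such noise. By part (a), this happens exactly when $\gamma>0$.

(b) Their simulations show a growing estimate of $q$, and the selection of the full direction as an extra extremal direction. Part (d) gives the mechanism and the threshold for this effect.

(c) Their Remark 2.2(e) suggests that, when $T_{s^*+1}\to\infty$, the criteria behave as in fixed dimension, where the QAIC and the Bayesian criteria are consistent. Parts (c)–(e) show that this is not so. Their consistency theorems are not contradicted, since (T4) fails in these cases.

(d) They leave the choice of $k_n$ open. In the setting of Corollary 5.2, one rule covers every exponent $\delta\ne1/\alpha$ for which any choice works.

### 5.2. Dependent noise and noise with a different lower tail

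In the statements on Assumption T and the criteria below, we assume (R1) and (S), and that $d\ge n^\delta$ and $d/b_n$ has a finite limit.

**(i) A common scale factor.** Let $N=V(\xi_1,\dots,\xi_d)$, with $\xi_j$ as in Section 5.1 and an independent standard exponential $V$. Suppose $d\,\mathbb E\xi\log(n/k_n)/b_n\to\gamma\in(0,\infty)$. The sum of the $\xi_j$ lies within a factor $1\pm\varepsilon$ of its mean, except with probability $O(d^{-r})$ for every $r$. Also, $\mathbb P(Vd\,\mathbb E\xi>xb_n)=(k_n/n)^{x/\gamma+o(1)}$. Hence $W=0$, $\omega=\gamma$, and

$$
T_n(\beta)/k_n\xrightarrow{\mathbb P}\min(1,\gamma^{-\alpha})\,p(\beta).
$$

There is no first-order bias up to the critical point $\gamma=1$.

**(ii) Noise with an atom at zero.** Let the coordinates be i.i.d. with $\mathbb P(\xi>u)=\rho e^{-u}$ and $0<\rho<1$. For $|A|=j$,

$$
L_A=j\int_0^\rho y^{j-1}(1-y)^{d-j}dy=\mathbb P(\mathrm{Bin}(d,\rho)\ge j)\Big/\binom dj .
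$$

Thus $\|L\|_r\sim d^{1/r-1}$ for $2\le r\le\infty$, and (D) holds when $\kappa_nd\to\infty$. In that regime the criteria have different ranges. The AIC and MSEIC need $\kappa_n\ll d^{2/3}$, and the QAIC needs $\kappa_n\ll d^{3/4}$. The Bayesian criteria work for $\kappa_n\le d^{1-\varepsilon}$ and fail for $\kappa_n\ge d^{1+\varepsilon}$.

**(iii) Noise bounded away from zero.** Let the i.i.d. noise of Section 5.1 have lower endpoint $x_0>0$. Then $L_J\ge dx_0$, so all norms of $L$ have the same order and (3.3) never holds. By (3.1), the at most $2^{d_0}$ directions containing $J$ have total limiting frequency $1-(1+\gamma x_0/\mathbb E\xi)^{-\alpha}$. Bounded noise can therefore create a bias direction with a count of order $k_n$.

**(iv) Stationary noise.** Let $(\xi_j)$ be stationary and mixing in the ergodic-theoretic sense. Assume $0<\mathbb E\xi_1<\infty$ and $\mathbb P(\xi_1\le u)>0$ for all $u>0$. A nonconstant mixing sequence of indicators has an atomless law. Hence $\max_A(|A|/d)\mathbb P(\mathcal E_u=A)\to0$ for every $u>0$. This maximum is at most $\mathbb P(\xi_1>u)$, so dominated convergence gives $\|L\|_\infty=o(\|L\|_1)$. The window in Remark 4.2(b) is therefore nonempty, whatever the rate of mixing.

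## 6. Conclusion

For a regularly varying signal with independent high-dimensional noise, the direction counts are governed by two objects. The transform $G$ determines the bias of the extremal frequencies. The excursion weights $L$ determine the bias directions, the validity of Assumption T and the consistency of the five criteria. Too many extremes make even the Bayesian criteria fail, while stopping shortly after the first bias directions appear makes all of them consistent.

The results have limits. We keep $s^*$ fixed. The analysis of individual bias directions covers the phase $\omega<\tau<\infty$, and Theorem 4.1 is proved under (D). The negative results concern projection at an order statistic of the $L_1$-norm and are not lower bounds for other procedures.

## Appendix A. Proofs

We write $k$, $b$ and $\kappa$ for $k_n$, $b_n$ and $\kappa_n$ where no confusion can arise. Since $\|X\|$ has a continuous law, two standard facts apply:

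- Given $\hat t_n=t$, the $k$ largest observations, in random order, are i.i.d. with the law of $X$ given $\|X\|>t$.
- The function $\mathbb P(\|X\|>\cdot)$ evaluated at $\hat t_n$ is the $(k+1)$-th smallest of $n$ uniform variables.

By the second fact, $\Psi_n(z)=(n/k)\mathbb P(\|X\|>zb)$ satisfies

$$
\Psi_n(\hat t_n/b)\xrightarrow{\mathbb P}1. \tag{A.1}
$$

We also use that $(n/k)\bar F(zb)\to z^{-\alpha}$ locally uniformly on $(0,\infty)$ (Resnick, 2007, Chapter 2).

### A.1. Proof of Proposition 2.2

Call the factors of the first kind heavy. By the standard result on sums of independent regularly varying vectors (Resnick, 2007, Section 7.3), $\bar F(t)\sim\sum_l\mathbb P(Z_l>t)$. Moreover, the law of $\Theta$ is a mixture, with positive weights, of the laws of the $\theta_l$ belonging to heavy factors. Put $U_l=Y-Z_l\theta_l$.

**Step 1. Condition (R1).** Condition on all variables except $Z_l$. The function $\Gamma(z)=g_u(z\theta_l+U_l)$ is nondecreasing and piecewise linear. Its slope is at least $1-d_0u/z$, since the coordinates of $\theta_l$ that are at most $u/z$ sum to at most $d_0u/z$.

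If $z>\max_{j\ne l}Z_j$ and $\Gamma(z)=t$, then

$$
\max(t/K,\ t-\|U_l\|)\le z\le t+d_0u.
$$

For $t>2Kd_0u$ the slope at such a point is at least $1/2$, so there is at most one such point $z_l$. In this range, $g_u(Y)$ has the density

$$
\sum_l\mathbb E\big[f_{Z_l}(z_l)/\Gamma'(z_l);\ z_l\text{ exists}\big].
$$

Let $t\to\infty$ and $u/t\to0$. Almost surely, $z_l$ eventually exists, $z_l/t\to1$ and $\Gamma'(z_l)\to1$. The integrand is bounded by $Ct^{-\alpha-1}$. Dominated convergence gives (R1).

**Step 2. The bound on $\epsilon(t)$.** On $\{\|Y\|>t\}$, some $Z_l$ exceeds $t/K$. For a factor that is not heavy, this has probability $O(t^{-\alpha-1})$.

Let $Z_l$ be heavy. On $\{Z_l>t\}$, the law of $(Z_l/t,\theta_l)$ is absolutely continuous with respect to that of $(R,\Theta)$. Hence $\operatorname{dir}(Z_l\theta_l,t)\in\mathcal S$ almost surely on this event. This settles the case $K=1$.

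Replacing $y=Z_l\theta_l$ by $Y$ changes each of the numbers $\|y\|$ and $g_{y_j}(y)$ by at most $H=d_0\|U_l\|$. For $y=Z_l\theta_l$, these numbers have the form $aZ_l$, where $a\in[0,1]$ depends only on $\theta_l$. By (2.1), a direction outside $\mathcal S$ therefore requires $|aZ_l-t|\le H$ for one of $d_0+1$ values of $a$.

Condition on $\theta_l$ and $U_l$. If $H\le t/2$, this event has probability at most $CHt^{-\alpha-1}$. If $H>t/2$, we use $\mathbb P(Z_l>t/K)\le Ct^{-\alpha}$. Taking expectations and using $\|U_l\|\le\|Y\|$ proves the bound. $\square$

### A.2. Proof of Theorem 3.1

**Step 1. The threshold.** For $\omega<z'<z$, independence and Assumption N give

$$
\Psi_n(z)=\mathbb E\big[(n/k)\bar F(zb-\|N\|);\ \|N\|\le z'b\big]+o(1)\longrightarrow G(z).
$$

For $0<z<\omega$, we have $\Psi_n(z)\to\infty$. The function $G$ is continuous and strictly decreasing on $(\omega,\infty)$, with limits $G(\omega)$ and $0$ at the endpoints. Since $\Psi_n$ is monotone, (A.1) yields $\hat t_n/b\to\tau$ in probability.

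Consequently, there are deterministic sets $\mathcal T_n$ that contain $\hat t_n$ w.h.p. and on which $t/b\to\tau$ and $\Psi_n(t/b)\to1$ uniformly. From now on, all statements conditional on $\hat t_n=t$ are uniform in $t\in\mathcal T_n$.

**Step 2. The frequencies.** For $\beta\subseteq I$, (2.1) gives

$$
\{\|X\|>t,\ \operatorname{dir}(X,t)=\beta\}=\{\|Y\|>t,\ \operatorname{dir}(Y,t)=\beta,\ \lambda(Y,t)\ge\|N\|_\infty\}. \tag{A.2}
$$

Since $\lambda(Y,t)\ge(\|Y\|-t)/d_0$, dropping the last condition changes the probability by at most

$$
\bar F(t)-\bar F(t+d_0\varepsilon b)+\bar F(t)\,\mathbb P(\|N\|_\infty>\varepsilon b)=\bar F(t)\,(O(\varepsilon)+o(1)).
$$

As $\varepsilon$ is arbitrary, (1.1) shows that (A.2) has probability $(k/n)(\tau^{-\alpha}p(\beta)+o(1))$. Given $\hat t_n$, the count $T_n(\beta)$ is binomial, and (a) follows.

**Step 3. The remaining statements.** We have

$$
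\frac nk\mathbb P(\|X\|>t,\ \|Y\|>\varepsilon b)=\frac nk\,\mathbb E\bar F\big(\max(\varepsilon b,\ t-\|N\|)\big)\longrightarrow\mathbb E\big[\max(\varepsilon,\tau-W)^{-\alpha}\big].
$$

As $\varepsilon\downarrow0$, the limit increases to $G(\tau)=\min(1,G(\omega))$. This proves (b).

Under the last hypothesis of the theorem, (A.1) gives $\hat t_n/b\to\infty$ in probability. By (A.2), $T_n(\beta)\le|\{i:\|Y_i\|>\hat t_n\}|=o_{\mathbb P}(k)$. $\square$

### A.3. Proof of Theorem 3.3

By (R2) and (R3), we can choose $\varepsilon_n\to0$ such that the event $\mathcal N=\{\|N\|_\infty\le\varepsilon_nb,\ \|N\|\le wb\}$ satisfies

$$
n\mathbb P(\mathcal N^c)\to0,\qquad \kappa\,\mathbb E[\|N\|;\mathcal N^c]\le kw\,\mathbb P(\mathcal N^c)+\kappa\,\mathbb E[\|N\|;\|N\|>wb]\to0. \tag{A.3}
$$

Fix $w'\in(w,\tau)$ and let $t\ge w'b$. Write $E_A(t)=\{\|X\|>t,\ \operatorname{dir}(X,t)\cap J=A\}$.

**Step 1. Conditioning on the noise.** Fix a value of $N$ for which $\mathcal N$ occurs. Put $u=\max_{j\in J\setminus A}N_j$ and $v=\min_{j\in A}N_j$. The set of levels $x\ge0$ with $\mathcal E_x=A$ is $[u,v)$. If $v\le u$, both this set and $E_A(t)$ are empty.

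Let $u<v$. By (2.1), $E_A(t)$ says that $u\le\lambda(X,t)<v$. Up to a null set, this means $g_v(X)<t\le g_u(X)$. Put $a=t-g_u(N)$. For $x\in[u,v]$ we have $t-g_x(N)=a+|A|(x-u)$. Hence the event is

$$
\{g_u(Y)\ge a,\ \ g_v(Y)<a+|A|(v-u)\}.
$$

Since $0\le g_u(Y)-g_v(Y)\le d_0(v-u)$, it lies between the events

$$
\{a\le g_u(Y)<a+|A|(v-u)\}\quad\text{and}\quad\{a\le g_u(Y)<a+(|A|+d_0)(v-u)\}.
$$

Now $a\ge(w'-w)b$ and $u\le\varepsilon_nb$. By (R1), the density of $g_u(Y)$ on $[a,\infty)$ is $(1+o(1))h$, uniformly in $N$, $A$ and $t$. The smaller event therefore has probability

$$
(1+o(1))\int_a^{a+|A|(v-u)}h(y)\,dy=(1+o(1))\,|A|\int_u^vh(t-g_x(N))\,dx.
$$

Because $h$ is decreasing, the integral for the larger event is at most $1+d_0/|A|$ times this integral. Integrating over $N$ gives

$$
(1-o(1))H_A(t)\le\mathbb P(E_A(t)\cap\mathcal N)\le(1+o(1))(1+d_0/|A|)H_A(t), \tag{A.4}
$$

where

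$$
H_A(t)=|A|\int_0^\infty\mathbb E[h(t-g_x(N));\ \mathcal E_x=A,\ \mathcal N]\,dx.
$$

On $\mathcal N$ we have $t-g_x(N)\ge(1-w/w')t$. Hence, for large $n$,

$$
\mathbb P(E_A(t)\cap\mathcal N)\le Ch(t)L_A\qquad\text{for all }t\ge w'b\text{ and all }A. \tag{A.5}
$$

**Step 2. Normalization.** For $t\in\mathcal T_n$, we have $\bar m_A=(1+o(1))\,n\mathbb P(E_A(t))$. Moreover, uniformly in $0\le y\le wb$,

$$
nh(t-y)=(1+o(1))\,\alpha\kappa(\tau-y/b)^{-\alpha-1}.
$$

The events $E_A(t)$ are disjoint, so $\mathcal N^c$ contributes at most $(1+o(1))n\mathbb P(\mathcal N^c)$ to $\sum_A\bar m_A$. We also have $\sum_A|A|\int_0^\infty\mathbf 1\{\mathcal E_x=A\}dx=\|N\|$. Thus $\mathcal N^c$ contributes at most $C\kappa\,\mathbb E[\|N\|;\mathcal N^c]$ to $\sum_A\Lambda_A$ and to $\sum_A\kappa L_A$.

These contributions vanish by (A.3), so (A.4) gives (3.1). On $\mathcal N$, the factor $(\tau-g_x(N)/b)^{-\alpha-1}$ lies between $\tau^{-\alpha-1}$ and $(\tau-w)^{-\alpha-1}$, which gives (3.2). $\square$

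### A.4. Proof of Theorem 3.5

The following lemma is a form of the birthday problem with unequal probabilities. The Poissonization argument is standard; see Camarri (1998) and Camarri and Pitman (2000) for finer results.

**Lemma A.1.** *Throw $k\to\infty$ balls independently into cells, all with the same distribution. Let $m=(m_\beta)$ be the expected counts in a family of cells, let $M$ be the largest count in this family, and fix $r\in\mathbb N$.*

*(a) For $y\ge r$, we have $\mathbb P(M\ge y)\le\|m\|_r^r/(y-r+1)^r$.*

*(b) The probability $\mathbb P(M\ge r)$ tends to $0$ if and only if $\|m\|_r\to0$. It tends to $1$ if and only if $\|m\|_r\to\infty$.*

*(c) The expected number of balls in the family that share their cell is at most $\sum_\beta m_\beta\min(1,m_\beta)$.*

*Proof.* Part (a) is Markov's inequality for the $r$-th factorial moments, and (c) is a union bound.

For (b), let $\chi(y)=-\log\mathbb P(\mathrm{Poisson}(y)<r)$. Compare with a Poisson number of balls, with mean $2k$ or $k/2$, for which the counts are independent. Chebyshev's inequality gives

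$$
e^{-\sum_\beta\chi(2m_\beta)}-2/k\le\mathbb P(M<r)\le e^{-\sum_\beta\chi(m_\beta/2)}+2/k.
$$

The ratio $\chi(y)/\min(y,y^r)$ is bounded away from $0$ and $\infty$. The sum $\Sigma=\sum_\beta\min(m_\beta,m_\beta^r)$ satisfies $\Sigma\le\|m\|_r^r\le\Sigma\max(1,\Sigma)^{r-1}$. This proves (b). $\square$

We apply the lemma conditionally on $\hat t_n$, with $m_\beta=\mathbb E[T_n(\beta)\mid\hat t_n]$ for $\beta\not\subseteq I$. Each $\bar m_A$ is a sum of $2^{d_0}$ of these numbers. By (3.2), for any family $\mathcal A$ of nonempty subsets of $J$ and any $1\le r\le\infty$,

$$
c'\kappa\|(L_A)_{A\in\mathcal A}\|_r-o(1)\le\|(m_\beta)_{\beta\cap J\in\mathcal A}\|_r\le C\kappa\|(L_A)_{A\in\mathcal A}\|_r+o(1). \tag{A.6}
$$

Consider the counts of the directions $\beta\not\subseteq I$. Let $M_n$ be their maximum, $Q_n$ their sum, and $Q_n'$ the number of them that equal one.

Under (D), $Q_n$ is conditionally binomial, with a mean of exact order $\kappa\|L\|_1\to\infty$. The function $y\min(1,y)$ is increasing and $2$-Lipschitz. Hence Lemma A.1(c) and (3.2) bound the conditional mean of $Q_n-Q_n'$ by

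$$
\sum_A\bar m_A\min(1,\bar m_A)\le C\kappa\sum_AL_A\min(1,\kappa L_A)+o(1).
$$

Therefore, under (D),

$$
Q_n\ge c'\kappa\|L\|_1\ \text{ w.h.p.}\qquad\text{and}\qquad Q_n'/Q_n\xrightarrow{\mathbb P}1. \tag{A.7}
$$

Under (S), the bias directions contained in $I$ have total conditional mean at most $k\eta_n\to0$. So w.h.p. none of them is observed.

**Case 1: Suppose (T1)–(T4) hold.** The extremal counts tend to infinity, while $T_{s^*+1}$ is bounded in probability. Hence $T_{s^*+1}=M_n$ w.h.p. Its limit is an integer $q_0\ge1$. Thus $\mathbb P(M_n\ge q_0)\to1$ and $\mathbb P(M_n\ge q_0+1)\to0$. Lemma A.1(b) and (A.6) give (3.3) with $q_0$ in place of $q$.

**Case 2: Suppose (3.3) holds.** By the same lemma, $M_n=q$ w.h.p. Condition (D) holds by Remark 2.1(c). Consequently, w.h.p.,

$$
T_{s^*+1}=q,\qquad\sum_{j>s^*}T_j=Q_n,\qquad Q_n'\le\hat s_n-s^*\le Q_n .
$$

Theorem 3.1 gives (T2) and $Q_n/k\to1-\tau^{-\alpha}$ in probability. With (A.7), the other three conditions follow, with the stated constants. $\square$

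### A.5. Proof of Theorem 4.1

**Lemma A.2.** *Suppose Assumption R and (D) hold, and fix $\varepsilon\in(0,1)$. Then w.h.p., simultaneously for $2\le s<\hat s_n$, the increments from $s-1$ to $s$ have the following signs.*

*(a) For the AIC and MSEIC, the increment is negative if $T_s\ge3$ and positive otherwise. For the QAIC, it is negative if $T_s\ge4$ and positive otherwise.*

*(b) For the Bayesian criteria, it is positive if $T_s\le(1-\varepsilon)\nu\ell_n$ and negative if $T_s\ge\log k$. If $\ell_n=O(\kappa\|L\|_1)$, it is negative whenever $T_s\ge(1+\varepsilon)\nu\ell_n$.*

*Proof.* Write $T=T_s$, $r=\hat s_n-s$ and $x=T/\mu_{s-1}$. Then $(r+1)\mu_{s-1}=T+r\mu_s$ and $1\le\mu_s\le\mu_{s-1}\le T$. Let $\Delta_1=\mathrm{LL}(s)-\mathrm{LL}(s-1)$. Let $\Delta_2$ and $\Delta_3$ be the decreases of the QAIC and MSEIC without their penalties. Define

$$
\phi_1(x)=x\log x-x+1,\qquad\phi_2(x)=x-1-\log x,\qquad\phi_3(x)=(x-1)^2.
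$$

**Step 1. Deterministic bounds.** We claim that

$$
\phi_i(x)\le\Delta_i\le\phi_i(T)\quad(i=1,2,3),\qquad \Delta_1\ge T(\log x-1). \tag{A.8}
$$

Differentiation shows that

$$
\Delta_1=\min_{y>0}\,y\{\phi_1(T/y)+r\phi_1(\mu_s/y)\},\qquad\Delta_2=\min_{y>0}\{\phi_2(T/y)+r\phi_2(\mu_s/y)\},
$$

with both minima at $y=\mu_{s-1}$. Dropping the second summand at this point gives the lower bounds. Taking $y=\mu_s$ gives the upper bounds, because $y\phi_1(T/y)$ and $\phi_2(T/y)$ decrease in $y\in[1,T]$.

For the MSEIC, let $V_s=\sum_{j>s}(T_j-\mu_s)^2$. Since $V_{s-1}=V_s+(T-\mu_{s-1})(T-\mu_s)$, we get

$$
\Delta_3=(x-1)\Big(T-\mu_s-\frac{V_s}{r\mu_s}\Big).
$$

From $\sum_{j>s}(T-T_j)(T_j-1)\ge0$ we obtain $V_s/r\le(T-\mu_s)(\mu_s-1)$. So the second factor lies between $T/\mu_s-1\ge x-1$ and $T-1$. This proves (A.8).

**Step 2. The pooled mean.** If $T\ge2$, the $Q_n'$ counts equal to one all have index larger than $s$. Also, $\sum_{j\ge s}T_j\le Q_n+2^{d_0}T$. Hence

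$$
x\ge\frac{Q_n'T}{Q_n+2^{d_0}T},\qquad s\le2^{d_0}+Q_n-Q_n'. \tag{A.9}
$$

The first bound increases with $T$. For fixed $T$, it converges to $T$ in probability by (A.7). Part (a) now follows from (A.8) and

$$
\phi_1(2)<1<\phi_1(3),\qquad\phi_2(3)<1<\phi_2(4),\qquad\phi_3(2)<2<\phi_3(3).
$$

**Step 3. The Bayesian criteria.** For the BICU and BICL, half the increment of the penalty equals, respectively,

$$
\log k+\tfrac12\log\frac{\hat s_n}{2\pi r}+\tfrac{s-1}2\log\Big(1+\frac1r\Big)\qquad\text{and}\qquad\tfrac12\log k+\tfrac12\log\frac k{2\pi T_1}.
$$

Each is at least $\nu\log k-1$. If $T\ge2$, then (A.7) and (A.9) give $s\le\hat s_n/2$ w.h.p. Together with Theorem 3.1, this shows that each is then at most $\nu\log k+O_{\mathbb P}(1)$, uniformly in $s$.

If $T\le(1-\varepsilon)\nu\ell_n$, then $\Delta_1\le T\log T\le(1-\varepsilon)\nu\log k$, so the increment is positive.

If $T\ge y\ge2$, then (A.8) and (A.9) give

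$$
\Delta_1\ge y\Big(\log\frac{Q_n'y}{Q_n+2^{d_0}y}-1\Big).
$$

For $y=\log k$, the bracket tends to infinity in probability. For $y=(1+\varepsilon)\nu\ell_n=O(\kappa\|L\|_1)$, the right-hand side is $(1+\varepsilon+o_{\mathbb P}(1))\nu\log k$. In both cases the increment is negative. $\square$

We now prove the theorem. By Theorem 3.1, all extremal counts exceed $\log k$ w.h.p. By Lemma A.2, every criterion therefore decreases up to $s^*$.

The AIC and MSEIC w.h.p. overestimate on the event $\{M_n\ge3\}$. Under (S), they w.h.p. return $s^*$ on its complement. The same holds for the QAIC with $\{M_n\ge4\}$. Lemma A.1(b) and (A.6) prove all claims about these three criteria.

If $\kappa\|L\|_r=o(\ell_n)$, Lemma A.1(a) gives $M_n\le\ell_n/3$ w.h.p. Under (S), the Bayesian criteria then increase after $s^*$.

If $\kappa\|L\|_\infty/\ell_n\to\infty$, then (A.6) provides a direction $\beta\not\subseteq I$ with $m_\beta/\ell_n\to\infty$. Hence $T_{s^*+1}\ge2\ell_n$ w.h.p., and both Bayesian criteria decrease up to $s^*+1$. $\square$

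### A.6. Proof of Theorem 4.3

Here $k$ is a variable, and $\kappa(k)=k/b(n/k)$. The function $b(\cdot)$ is monotone and regularly varying. So $2\le\kappa(2k)/\kappa(k)\le C$ for $k\le8k_n$ and large $n$.

Let $k^0$ be the smallest power of two with $\kappa(k^0)\|L\|_1\ge a_n$. For large $n$, we have $k^0\le2k_n$. By (R3), $\|L\|_1\le Cb_n$, so $\kappa(k)\|L\|_1\le Ck$ for $k\le k_n$. Thus $k^0\to\infty$, and minimality gives $\kappa(k^0)\|L\|_1\le Ca_n$. It follows that $\kappa(k^0)/\kappa_n\to0$ and hence $k^0/k_n\to0$.

**Step 1. Values near $k^0$.** Fix $l\in\mathbb Z$ and consider the sequence $2^lk^0$. Its scale $b(n/(2^lk^0))$ is of larger order than $b_n$. It therefore inherits Assumption R and (S) from $k_n$, with $W=\omega=0$ and $\tau=1$.

For this sequence, $\kappa\|L\|_1$ has exact order $a_n$, so $\kappa\|L\|_3\to0$. Thus (D) holds, and all five criteria select $\mathcal S$ w.h.p. by Theorem 4.1.

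**Step 2. The rule does not stop late.** Let $l\ge0$. By (3.2), the conditional mean of $Q_n$ for the sequence $2^lk^0$ is at least $\alpha2^{l-1}a_n-o(1)$. Fix $l_0\ge0$ with $\alpha2^{l_0}>4$. Then (A.7) shows that $\hat s_n(2^{l_0}k^0)\ge a_n$ w.h.p. So $\hat k_n\le2^{l_0}k^0$ w.h.p.

**Step 3. The rule does not stop early.** Since $\hat s_n(k)\le k$, it suffices to consider powers of two in $[a_n,2^{-l}k^0]$.

The number of $\|Y_i\|$ above $b(n/(4k))$ is binomial with mean $4k$. So the threshold $t$ belonging to $k$ is at least $b(n/(4k))$, except with probability at most $1/k$.

Given such a $t$, consider the extremes whose noise satisfies $\mathcal N$ and whose direction is not contained in $I$. Here $\mathcal N$ is the event of Section A.3 for the sequence $k_n$. By (A.5), their expected number is at most

$$
Ckh(t)\|L\|_1/\bar F(t)\le C\kappa(k)\|L\|_1\le Ca_nk/k^0.
$$

There are at most $2^{d_0}$ directions contained in $I$. Markov's inequality and summation over the powers of two bound the probability of stopping at or before $2^{-l}k^0$ by

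$$
n\mathbb P(\mathcal N^c)+2/a_n+C2^{-l}.
$$

With probability at least $1-C2^{-l}-o(1)$, $\hat k_n$ is therefore one of the finitely many values $2^jk^0$ with $-l<j\le l_0$. Apply Step 1 and let $l\to\infty$. $\square$

### A.7. Proofs of Theorem 5.1 and Corollary 5.2

**Step 1. Part (a) and the assumptions.** Let $\gamma<\infty$, so that $d=O(b)$. For all $\varepsilon,r>0$, the Markov and Marcinkiewicz–Zygmund inequalities give

$$
\mathbb P(\|N\|_\infty>\varepsilon b)+\mathbb P\big(\big|\|N\|-d\,\mathbb E\xi\big|>\varepsilon b\big)=O(b^{-r}). \tag{A.10}
$$

Since $n/k\le b^{\alpha+1}$ eventually, Assumption N holds with $W=\omega=\gamma$. Hence $\tau=1+\gamma$, and Theorem 3.1 gives the limit in (a). If $\gamma=\infty$, the last statement of that theorem applies.

Suppose $d/b(n)\to\infty$. Then $\max_i\|Y_i\|<d\,\mathbb E\xi/2$ w.h.p. Also, $n\mathbb P(\|N\|<d\,\mathbb E\xi/2)\le ne^{-c'd}\to0$. So w.h.p. every possible threshold exceeds all $\|Y_i\|$, and (A.2) completes the proof of (a).

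In the remaining parts, $b\ge c'n^\delta$. Thus (A.10) and the Cauchy–Schwarz inequality give (R2) and (R3) for any $w\in(\gamma,1+\gamma)$.

**Step 2. The excursion weights.** Let $F_\xi$ be the distribution function of $\xi$. For $|A|=d-j$ with fixed $j\ge0$,

$$
L_A=(d-j)\int_0^\infty F_\xi(u)^j(1-F_\xi(u))^{d-j}du\sim\frac{j!}{f\,d^j}. \tag{A.11}
$$

To see this, substitute $u=v/d$ on a small interval $[0,u_0]$ and use dominated convergence. The rest of the integral is at most $(1-F_\xi(u_0))^{d-j-1}\mathbb E\xi$.

For $|A|=j$ with fixed $j\ge1$, we have $\binom djL_A\le j\,\mathbb E\|N\|_\infty\le d^{o(1)}$. For every $A$, we have $\binom d{|A|}L_A\le d\,\mathbb E\xi$. Let $\mathcal A_i=\{A:i<|A|<d-i\}$. For fixed $i\ge0$, these bounds yield

$$
\max_{A\in\mathcal A_i}L_A\le d^{-i-1+o(1)},\qquad\sum_{A\notin\mathcal A_i}L_A\le d^{o(1)}. \tag{A.12}
$$

We draw three consequences.

- Splitting $\mathcal A_0$ into $\mathcal A_1$ and the rest gives $\sum_{A\ne J}L_A^2\le d^{-1+o(1)}$. Hence $\|L\|_r\to1/f$ for $2\le r\le\infty$, while $\|L\|_1=d\,\mathbb E\xi$.
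- Since $\kappa\le d^{O(1)}$, taking $i$ large gives $\sum_AL_A\min(1,\kappa L_A)=o(d)$. So (D) is equivalent to $\kappa d\to\infty$.
- If $\kappa\le d^{i+1-\varepsilon}$, then $\sum_{A\in\mathcal A_i}(\kappa L_A)^r\le C\kappa d\cdot d^{-(r-1)\varepsilon/2}\to0$ for a large fixed $r$. By (A.6) and Lemma A.1,

$$
\max\{T_n(\beta):\beta\cap J\in\mathcal A_i\}<r\quad\text{w.h.p.} \tag{A.13}
$$

**Step 3. Parts (b) and (c).** Condition (T1) forces $Q_n\to\infty$ in probability, and hence $\kappa d\to\infty$ by (A.6). Condition (T4) forces $\mathbb P(M_n\ge r)\to0$ for some $r\ge2$, and hence $\kappa\to0$ by Lemma A.1(b). Neither argument uses (S). The other claims follow from Theorems 3.5 and 4.1 and Step 2.

**Step 4. Part (d).** Let $\xi_{\min}=\min_{j\in J}N_j$. Then

$$
\Lambda_J=\alpha\kappa_n\,\mathbb E\Big[\int_0^{d\xi_{\min}}\Big(1+\gamma-\frac{\|N\|-y}b\Big)^{-\alpha-1}dy;\ \|N\|\le wb\Big].
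$$

The computation in (A.11) shows that $d\xi_{\min}$ is bounded in $L^2$ and that its mean tends to $1/f$. The integrand is bounded on $\{\|N\|\le wb\}$, and it tends to one in probability, uniformly over the range of integration. By (3.1),

$$
\bar m_J=(\alpha/f+o(1))\kappa_n+o(1).
$$

Let $y_0>0$ be a lower bound for the components of $Y$. Since $n\mathbb P(\xi\ge y_0)^d\to0$, w.h.p. every observation has a noise coordinate below $y_0$. In that case every observed direction containing $J$ equals $I\cup J$. So $T_n(I\cup J)$ w.h.p. equals a conditionally binomial variable with mean $\bar m_J$. This gives the Poisson limit.

Under the further hypotheses, (S) and (A.13) with $i=0$ bound all other bias counts. Chebyshev's inequality and Lemma A.2(b) give the two conclusions about the Bayesian criteria.

**Step 5. Part (e).** Let $i=\lfloor a\rfloor$. By (3.2) and (A.11), each of the $\binom di$ sets $A$ of size $d-i$ is the noise part of a direction with conditional mean at least $d^{a-i-o(1)}$. By the Chernoff bound and a union bound, all these directions have counts above $\log k$ w.h.p.

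On the other hand, only $O(d^i)$ directions have $\beta\cap J\notin\mathcal A_i$, and all other counts are bounded by (A.13). By Lemma A.2(b), the minimizer lies w.h.p. between $s^*+\binom di$ and $Cd^i$. This completes the proof of Theorem 5.1.

**Step 6. Corollary 5.2.** For $0<\delta<1/\alpha$, choose $k_n=\lfloor n^\zeta\rfloor$ with

$$
\frac{1-\alpha\delta}{1+\alpha}<\zeta<\min\Big(1-\alpha\delta,\ \frac1{1+\alpha}\Big).
$$

Then $\gamma=0$, and there is an $\varepsilon>0$ with $\kappa_n\le n^{-\varepsilon}$ and $\kappa_nd\ge n^\varepsilon$ for large $n$. Proposition 2.2 gives (R1) and $k_n\eta_n\le k_nb_n^{-1+o(1)}\to0$. By Step 2, $(\log n)\|L\|_3/\|L\|_1\to0$. Hence Theorem 4.3 applies.

For $\delta>1/\alpha$, we have $d/b(n)\to\infty$, and Theorem 5.1(a) applies. $\square$
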